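\documentclass[10pt]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\D}{\mathcal D}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ed}{\stackrel{d}{=}}
\newcommand{\cd}{\xrightarrow{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{A uniform approximation for transition times between\\ the components of a dense random-access network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the hard-core model of a random-access network whose users are divided into components, such that users in different components always interfere. For a fixed complete partite conflict graph and activation rates tending to infinity, Zocca, Borst and van Leeuwaarden found the asymptotic mean and the limit law of the transition time between two components. We strengthen their limit theorem to an inequality that holds for any number and size of components, any interference inside the components, and any positive activation rates. The transition time can be coupled with a simple reduced variable so that their expected distance is at most a universal constant times $t_0$, the largest mixing time of a component in isolation. The two distribution functions differ at time $t$ by at most a universal constant times $t_0/t$. Both orders are attained. For complete partite graphs with $N$ users, $t_0\le\log(4N)$. For these graphs, with one rate per component, we find all limit laws of the mean-scaled transition time along sequences of networks in which the mean is much larger than $\log N$. They are the independent sums of two exponential variables and an arbitrary mixture of exponentials, with total mean at most one.
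\end{abstract}

\noindent\textbf{Keywords:} random-access networks; hard-core model; hitting times; mixing times; mixtures of exponentials.

\section{Introduction}\label{sec1}

In the standard model of a random-access network, $N$ users form the vertices of a conflict graph $G$. An inactive user $i$ with no active neighbor becomes active at rate $\nu_i$, and an active user becomes inactive at rate one. When $G$ is dense, one group of users can hold the medium for a very long time. The time needed to pass the medium to another group measures how long that group is starved.

Zocca, Borst and van Leeuwaarden~\cite{ZBvL} analyzed this transition time $T$ for a fixed complete partite graph, with one activation rate per component and all rates tending to infinity. Their Theorems~3.1 and~3.2 give the asymptotics of $\E T$ and the limit law of $T/\E T$, which need not be exponential. They also sketch an extension to interference inside the components. Their results come without an error bound. They do not cover transitions that are slow because the components are large or numerous, while the rates are moderate.

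Later work has treated other fixed graphs at large rates. Nardi, Zocca and Borst~\cite{NZB} give logarithmic asymptotics and conditions for exponentiality, and apply them to grids. Den Hollander, Nardi and Taati~\cite{HNT} obtain sharp asymptotics on bipartite graphs under isoperimetric hypotheses. Queue-dependent rates are considered in~\cite{BHNS}. Beltr\'an and Landim~\cite{BL} and Landim and Xu~\cite{LX} identify the limiting dynamics on all metastable time scales for chains on a fixed finite set.

Estimates that are uniform in the state space are available for exponential approximation. Aldous and Brown~\cite{AB} bound the error, for a stationary reversible chain, by the ratio of the relaxation time to the mean hitting time; see~\cite{FMNS} for non-reversible chains. In a dense network this ratio is in general not small. One can apply such estimates to each visit to a component separately, but the errors then add up, and the number of visits is unbounded.

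In this paper we show that the errors do not accumulate. Replacing every visit to a component by an exponential holding time changes the law of $T$, in Wasserstein distance, by at most a universal constant times the largest mixing time of a \emph{single} component. This holds for every network in which distinct components interfere fully. For complete partite graphs the error is $O(\log N)$, although $\E T$ may be exponential in $N$. Theorems~3.1 and~3.2 of~\cite{ZBvL} follow as a special case. In growing networks new limit laws appear, including laws with polynomial tails.

\section{Model description}\label{sec2}

A \emph{dense network} is a finite graph $G$ whose users are partitioned into nonempty components $C_1,\dots,C_K$, $K\ge2$, such that any two users in different components are adjacent. The graph inside each component is arbitrary, and so are the rates $\nu_i>0$. Put $L_k=|C_k|$. The network is \emph{complete partite} if there are no edges inside the components.

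The activity process $X$ moves on the independent sets of $G$, and is reversible for the weights $w(z)=\prod_{i\in z}\nu_i$. We write $0$ for the empty state. The \emph{branch} $\B_k$ consists of the nonempty independent subsets of $C_k$. Every path between two branches visits $0$.

The \emph{isolated process} of component $k$ is the activity process on $\B_k\cup\{0\}$ obtained by deleting all other users. Its mixing time is the first time at which its law is within total variation distance $1/4$ of equilibrium, from every initial state. Throughout,
\[
t_0 \text{ is any upper bound for the mixing times of the $K$ isolated processes.}
\]
In a component without edges, user $i$ is resampled from its equilibrium law at rate $1+\nu_i$, independently of the others. For complete partite networks we may therefore take
\begin{equation}\label{eq:t0}
t_0=\max_k\frac{\log(4L_k)}{1+\min_{i\in C_k}\nu_i}\le\log(4N).
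\end{equation}

Fix $k_1\ne k_2$, an initial state $x\in\B_{k_1}$ and a nonempty target $A\subseteq\B_{k_2}$. The \emph{transition time} $T$ is the hitting time of $A$ from $x$. Let $\sigma$ be the hitting time of $\{0\}\cup A$, let $h(z)=\PP_z(X(\sigma)=0)$, and put $I_k=\B_k\setminus A$. Each branch is summarized by a \emph{mass} and a \emph{depth},
\[
M_k=\sum_{z\in I_k}w(z)h(z)^2,\qquad \tau_k=\max_{z\in I_k}\E_z\sigma,
\]
both zero if $I_k$ is empty. For $k\ne k_2$ we have $h=1$ on $\B_k$, so $M_k$ is the total weight of the branch. We also need
\[
c=\sum_{i\in C_{k_2}}\nu_i\bigl(1-h(\{i\})\bigr),\qquad
e_1=\E_x\sigma,\qquad
e_2=\frac1c\sum_{z\in I_{k_2}}w(z)h(z)\bigl(1-h(z)\bigr).
\]
The number $c>0$ is the capacity between $0$ and $A$. Each of these parameters depends on one component only.

The model of~\cite{ZBvL}, which we call the \emph{partite model}, is the complete partite network with $\nu_i=f_k$ for $i\in C_k$. There $x$ has $l_1$ active users, and $A$ consists of the states of $\B_{k_2}$ with at least $l_2$ active users. In this model we always use the value~\eqref{eq:t0} of $t_0$. All parameters are then explicit (Section~\ref{sec61}). In particular,
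\begin{equation}\label{eq:explicit}
M_k=(1+f_k)^{L_k}-1,\qquad \tau_k=\sum_{j=1}^{L_k}\frac{(1+f_k)^{j-1}}{j},\qquad k\ne k_2 .
\end{equation}

\section{Main results}\label{sec3}

We begin with the mean. The following identity is a form of the classical potential-theoretic formula for mean hitting times~\cite{BdH}.

\begin{prop}\label{prop:mean}
In every dense network, $\displaystyle \E T=e_1+e_2+\frac1c\Bigl(1+\sum_{k=1}^KM_k\Bigr)$.
\end{prop}

The letters $Y,Y_1,Y_2,\dots$ denote exponential variables with mean one. Define
\[
T^*=B_1\tau_{k_1}Y_1+B_2\tau_{k_2}Y_2+W,
\]
where all variables are independent, $B_i$ is Bernoulli with parameter $p_i=\min\{1,e_i/\tau_{k_i}\}$, and
\begin{equation}\label{eq:W}
\E e^{-sW}=\frac1{1+\psi_*(s)},\qquad \psi_*(s)=\frac sc\Bigl(1+\sum_{k=1}^K\frac{M_k}{1+s\tau_k}\Bigr).
\end{equation}
If $\tau_{k_2}=0$, the second term of $T^*$ is zero. The variable $W$ is the lifetime of a chain on a star with one leaf for each nonempty $I_k$. This chain starts at the center, where it is killed at rate $c$ and jumps to leaf $k$ at rate $M_k/\tau_k$. It returns from leaf $k$ at rate $1/\tau_k$.

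Our main result compares $T$ with $T^*$.

\begin{thm}\label{thm:main}
There is a universal constant $\kappa$ such that, for every dense network, all positive activation rates, and all $x$ and $A$ in different branches,
\begin{equation}\label{eq:main}
\int_0^\infty\bigl|\PP(T>t)-\PP(T^*>t)\bigr|\,dt\le\kappa t_0
\qquad\text{and}\qquad
\sup_{t>0}\ t\,\bigl|\PP(T>t)-\PP(T^*>t)\bigr|\le\kappa t_0 .
\end{equation}
In particular, $T$ and $T^*$ can be coupled so that $\E|T-T^*|\le\kappa t_0$.
\end{thm}

Both bounds are attained up to the constant, even for arbitrarily slow transitions (Proposition~\ref{prop:sharp}). Along any sequence of dense networks, and on any scale $\omega$ with $\omega/t_0\to\infty$, the variables $T/\omega$ and $T^*/\omega$ have the same limit laws. This includes scales below the mean, which matter when $T/\E T$ tends to zero.

The theorem is informative whenever the components mix quickly compared with the transition. For instance, suppose that the degrees inside the components are at most $\Delta\ge3$, and that all users have the same fixed rate $\nu<(\Delta-1)^{\Delta-1}/(\Delta-2)^\Delta$. Glauber dynamics on such a component mixes in $O_{\Delta,\nu}(L_k\log (2L_k))$ steps~\cite{CLV}. The isolated process makes these steps at rate $(1+\nu)L_k$, so the error is $O_{\Delta,\nu}(\log N)$.

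Our second result describes all limit laws in the partite model when $K$, the sizes, the rates, $l_1$ and $l_2$ vary freely. A \emph{mixture of exponentials} is a variable $UY$ with $U\ge0$ independent of $Y$. For a finite measure $\gamma$ on the compact space $[0,\infty]$, let $W_\gamma$ have Laplace transform
\begin{equation}\label{eq:Wgamma}
\E e^{-sW_\gamma}=\Bigl(1+\int_{[0,\infty)}\frac{s}{1+su}\,\gamma(du)\Bigr)^{-1}.
\end{equation}

\begin{thm}\label{thm:limits}
\begin{itemize}
\item[{\rm(a)}] Consider any sequence of partite models with $\E T/t_0\to\infty$. Then
\[
\E T\sim\tau_{k_1}+\tau_{k_2}+\frac1c\Bigl(1+\sum_kM_k\Bigr).
\]
Every subsequence has a further subsequence along which
\begin{equation}\label{eq:params}
\frac{\tau_{k_1}}{\E T}\to\alpha_1,\qquad \frac{\tau_{k_2}}{\E T}\to\alpha_2,\qquad
\frac1{c\,\E T}\Bigl(\delta_0+\sum_kM_k\,\delta_{\tau_k/\E T}\Bigr)\to\gamma\ \text{ weakly on }[0,\infty].
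\end{equation}
Whenever~\eqref{eq:params} holds, $T/\E T\cd\alpha_1Y_1+\alpha_2Y_2+W_\gamma$, with independent summands.
\item[{\rm(b)}] The laws that arise in {\rm(a)} are exactly those of the independent sums $\alpha_1Y_1+\alpha_2Y_2+V$, where $\alpha_1,\alpha_2\ge0$, $V$ is a mixture of exponentials, and $\alpha_1+\alpha_2+\E V\le1$. Each of them arises along a sequence with $\E T/\log N\to\infty$.
\end{itemize}
\end{thm}

To recover the theorems of~\cite{ZBvL}, fix the graph and let all $f_k\to\infty$. Then $t_0\to0$ and $\E T\ge1$. For $k\ne k_2$ we have $\tau_k\sim f_k^{L_k-1}/L_k$ and $M_k\sim f_k^{L_k}$. Moreover $c\sim L_{k_2}f_{k_2}$, while $\tau_{k_2}$ and $(1+M_{k_2})/c$ tend to zero. This gives their formula for the mean. In their notation, $\alpha_1=\alpha$, $\alpha_2=0$, and each dominant branch contributes to $\gamma$ an atom of mass $(1-\alpha)\gamma_k$ at $(1-\alpha)\gamma_k/\beta_k$. This gives their limit law. Theorem~\ref{thm:main} adds an error bound: with a common rate $\nu$, the Wasserstein distance between $T/\E T$ and $T^*/\E T$ is $O(\nu^{-L_*})$, where $L_*=\max_{k\ne k_2}L_k$.

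The limits in~\cite{ZBvL} have rational Laplace transforms that decay no faster than $s^{-2}$. Part (b) also yields the Erlang law with three phases, the gamma and Weibull laws with shape below one, and the Pareto laws with tails $(1+t/(r-1))^{-r}$, $r>1$.

\subsection*{Structure of the paper}
Section~\ref{sec4} contains the estimates for one branch. Section~\ref{sec5} combines them to prove Proposition~\ref{prop:mean} and Theorem~\ref{thm:main}. Section~\ref{sec6} treats the partite model, proves Theorem~\ref{thm:limits} and shows sharpness. Section~\ref{sec7} concludes. Two technical lemmas are proved in the appendices. The letter $\kappa$ denotes universal constants whose value may change. In Sections~\ref{sec4} and~\ref{sec5}, the constants in $O(\cdot)$ are universal too.

\section{Hitting times within a single branch}\label{sec4}

Fix $k$ with $I=I_k$ nonempty, and drop the index. Started in $I$, the process $X$ agrees with the isolated process until time $\sigma$. Let $Q$, $P_t$ and $\pi=w/Z$ be the generator, semigroup and stationary law of the isolated process.

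Let $\bar d(t)=\max_{y,z}\|P_t(y,\cdot)-P_t(z,\cdot)\|_{\rm TV}$, so that $\bar d(t_0)\le1/2$. The function $\bar d$ is non-increasing and submultiplicative, and it bounds the distance to $\pi$. For reversible chains, $e^{-t\cdot\mathrm{gap}}\le\bar d(t)$ and $P_{2t}(y,z)\ge(1-\bar d(t))^2\pi(z)$; see~\cite[Ch.~4]{AF}. Hence
\begin{equation}\label{eq:mix}
\bar d(t)\le2^{-\lfloor t/t_0\rfloor},\qquad \mathrm{gap}\ge\frac{\log2}{t_0},\qquad P_{2t_0}(y,\cdot)\ge\frac\pi4 .
\end{equation}

Let $\D$ be the restriction of the matrix $-Q$ to $I$. It is self-adjoint and positive definite for $\ip fg=\sum_{z\in I}w(z)f(z)g(z)$, and $e^{-t\D}$ is the semigroup killed at time $\sigma$. Write its eigenvalues as $1/\theta_j$, with $\theta_1\ge\theta_2\ge\cdots$. Choose orthonormal eigenfunctions $\varphi_j$ with $\varphi_1\ge0$, and extend them by zero outside $I$.

\subsection{The slow mode}

The first lemma shows that a branch has at most one slow mode. Part (c) is the argument of Aldous and Brown~\cite{AB}.

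\begin{lem}\label{lem:spec}
\begin{itemize}
\item[{\rm(a)}] $\theta_1\le\tau\le\E_\pi\sigma+8t_0\le\theta_1+8t_0$.
\item[{\rm(b)}] $\theta_j\le t_0/\log2$ for $j\ge2$.
\item[{\rm(c)}] $\PP_\pi(\sigma\le t_0)\le 5t_0/(2\theta_1)$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The nonnegative matrix $\D^{-1}$ has spectral radius $\theta_1$ and largest row sum $\tau$. The Markov property at time $2t_0$ and~\eqref{eq:mix} give $\tau\le2t_0+\frac14\E_\pi\sigma+\frac34\tau$. Finally, $\E_\pi\sigma=\ip1{\D^{-1}1}/Z\le\theta_1$.

(b) By Cauchy interlacing, $1/\theta_2\ge\mathrm{gap}$.

(c) The Poincar\'e inequality for $\varphi_1$ reads $1-\ip1{\varphi_1}^2/Z\le1/(\theta_1\,\mathrm{gap})$. Therefore
\[
\PP_\pi(\sigma>t_0)\ge\frac{\ip1{\varphi_1}^2}{Z}\,e^{-t_0/\theta_1}\ge1-\Bigl(1+\frac1{\log2}\Bigr)\frac{t_0}{\theta_1}.\qedhere
\]
\end{proof}

The other modes decay uniformly in the initial state, however small its stationary probability.

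\begin{lem}\label{lem:sup}
Suppose $\theta_1\ge4t_0$, and let $g:I\to[0,1]$. Then $b_g=\ip{\varphi_1}g\varphi_1$ takes values in $[0,2]$, and
\[
\max_{z\in I}\bigl|e^{-t\D}g(z)-e^{-t/\theta_1}b_g(z)\bigr|\le5\cdot2^{-t/(2t_0)},\qquad t\ge0.
\]
\end{lem}

\begin{proof}
We have $e^{-1/4}\varphi_1\le e^{-t_0\D}\varphi_1\le P_{t_0}\varphi_1\le\pi(\varphi_1)+\frac14\max\varphi_1$. Hence $\max\varphi_1\le2\pi(\varphi_1)$, and $b_g\le2Z\pi(\varphi_1)^2\le2Z\pi(\varphi_1^2)=2$.

Let $r_t=e^{-t\D}g-e^{-t/\theta_1}b_g$, extended by zero. Then $|r_t|\le2$, and Lemma~\ref{lem:spec}(b) gives $\pi(|r_t|)\le\pi(r_t^2)^{1/2}\le2^{-t/t_0}$. Consequently
\[
|r_{2t}|=|e^{-t\D}r_t|\le P_t|r_t|\le\pi(|r_t|)+2\bar d(t)\le5\cdot2^{-t/t_0}.\qedhere
\]
\end{proof}

\subsection{The target branch}

Now let $k=k_2$ and $a=\pi(h)\in(0,1)$. In the next lemma, sums over states run over $\B_{k_2}\cup\{0\}$.

\begin{lem}\label{lem:target}
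\begin{itemize}
\item[{\rm(a)}] $\sum_zw(z)|h(z)-a|\le4t_0c$.
\item[{\rm(b)}] $e_2\le Za(1-a)/c\le\theta_1+4t_0$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The function $-wQh$ equals $c$ at $0$, vanishes on $I$, is nonpositive on $A$, and sums to zero. It thus equals $c(\delta_0-\rho)$ for a probability measure $\rho$ on $A$. Since $h-a=-\int_0^\infty P_tQh\,dt$, reversibility gives
\[
w\,(h-a)=c\int_0^\infty(\delta_0P_t-\rho P_t)\,dt .
\]
The $\ell^1$ norm of the right-hand side is at most $2c\int_0^\infty\bar d(t)\,dt\le4t_0c$.

(b) The first inequality is Jensen's. For the second, let $F(y)=\min\{y/a,(1-y)/(1-a)\}$ and $v=F(h)$, which vanishes outside $I$. For each level $y\in(0,1)$, summing $-wQh$ over $\{h>y\}$ gives
\[
\sum_{z,z':\ h(z)>y\ge h(z')}w(z)Q(z,z')\bigl(h(z)-h(z')\bigr)=c .
\]
If $h(z)>h(z')$, then $(v(z)-v(z'))^2\le(h(z)-h(z'))\int_{h(z')}^{h(z)}F'(y)^2dy$. Summing over transitions, we obtain
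\[
\ip v{\D v}\le c\int_0^1F'(y)^2dy=\frac c{a(1-a)} .
\]
Next, $1-v=(a-h)^+/a+(h-a)^+/(1-a)$. The sums $\sum w(a-h)^+$ and $\sum w(h-a)^+$ are equal, so by (a) each is at most $2t_0c$. As $v^2\ge1-2(1-v)$,
\[
Z-\frac{4t_0c}{a(1-a)}\le\ip vv\le\theta_1\ip v{\D v}\le\frac{\theta_1c}{a(1-a)} .\qedhere
\]
\end{proof}

\subsection{Escape and crossing times}

The \emph{escape time} $S_1$ has the law of $\sigma$ under $\PP_x$. The \emph{crossing time} $S_2$ is the duration of an excursion from $0$ that reaches $A$ before returning:
\[
\PP(S_2\in\cdot)=\frac1c\sum_{i\in C_{k_2}}\nu_i\,\PP_{\{i\}}\bigl(\sigma\in\cdot\,,\ X(\sigma)\in A\bigr).
\]
On $I$, the function $\D h$ is the jump rate to $0$, that is, the indicator of the states with one active user. Likewise $\D(1-h)\ge0$ is the jump rate to $A$. Therefore, in the target branch,
\begin{equation}\label{eq:S2}
c\,\PP(S_2>t)=\ip{\D h}{e^{-t\D}(1-h)}=\ip{\D(1-h)}{e^{-t\D}h}.
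\end{equation}
Integration gives $\E S_2=e_2$, a formula familiar from transition path theory~\cite{MSV}. Put $S_i^*=B_i\tau_{k_i}Y_i$.

\begin{prop}\label{prop:ends}
For $i=1,2$ there is a non-increasing function $\eta:[0,\infty)\to[0,1]$ with $\int_0^\infty\eta\le\kappa t_0$ such that $|\PP(S_i>t)-\PP(S_i^*>t)|\le\eta(t)$ for all $t\ge0$.
\end{prop}

\begin{proof}
If $I_{k_2}$ is empty, then $S_2=S_2^*=0$. In all other cases we work in branch $k_i$. Lemmas~\ref{lem:spec}(a) and~\ref{lem:target}(b) give $\E S_i\le\tau+4t_0$. If $\theta_1<4t_0$, both variables have mean at most $16t_0$, and we take for $\eta$ the larger of their tail functions. Assume from now on that $\theta_1\ge4t_0$.

We claim that there are a function $g:I\to[0,1]$ and a measure $\mu$ on $I$ of mass at most $17$ such that
\begin{equation}\label{eq:claim}
\PP(S_i>t_0+t)=\sum_z\mu(z)\,e^{-t\D}g(z),\qquad t\ge0 .
\end{equation}
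For $i=1$ this is the Markov property, with $g=1$. For $i=2$, choose $\tilde h\in\{h,1-h\}$ with $\tilde a=\pi(\tilde h)\le1/2$. By~\eqref{eq:S2}, the identity holds with $g=1-\tilde h$ and $\mu=c^{-1}w\,e^{-t_0\D}\D\tilde h\ge0$. The mass of $\mu$ is $n(t_0)/c$, where $n(t)=\ip{\D\tilde h}{e^{-t\D}1}$ is non-increasing. Lemma~\ref{lem:target}(a) gives
\[
t_0\,n(t_0)\le\int_0^{t_0}n(t)\,dt=\sum_{z\in I}w(z)\tilde h(z)\PP_z(\sigma\le t_0)\le4t_0c+\tilde aZ\,\PP_\pi(\sigma\le t_0).
\]
By Lemma~\ref{lem:target}(b), $\tilde aZ\le2(\theta_1+4t_0)c$. By Lemma~\ref{lem:spec}(c), the last term is thus at most $13t_0c$. This proves the claim.

Lemma~\ref{lem:sup} and~\eqref{eq:claim} yield a number $b\in[0,\kappa]$ with
\[
\PP(S_i>t)=be^{-t/\theta_1}+O\bigl(2^{-t/(2t_0)}\bigr),\qquad t\ge0,
\]
the range $t<t_0$ being trivial. Integrating gives $\E S_i=b\tau+O(t_0)$. Also $p_i\tau=\min\{\tau,\E S_i\}=\E S_i+O(t_0)$, so $|p_i-b|=O(t_0/\tau)$. Since $\tau\le3\theta_1$, we have $0\le1/\theta_1-1/\tau\le24t_0/\tau^2$. It follows that
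\[
|be^{-t/\theta_1}-p_ie^{-t/\tau}|\le\kappa\,\frac{t_0}\tau\Bigl(1+\frac t\tau\Bigr)e^{-t/\tau}.
\]
We may therefore take $\eta(t)=\min\{1,\ \kappa2^{-t/(2t_0)}+\kappa(t_0/\tau)e^{-t/(2\tau)}\}$.
\end{proof}

\section{Proofs of Proposition~\ref{prop:mean} and Theorem~\ref{thm:main}}\label{sec5}

\subsection{Stochastic representation of the transition time}

We use the following known description of mixtures of exponentials. It expresses the fact that the reciprocals of Stieltjes functions are the complete Bernstein functions; see~\cite[Chs.~7 and~9]{SSV}.

\begin{lem}\label{lem:ME}
For every finite measure $\gamma$ on $[0,\infty)$, formula~\eqref{eq:Wgamma} defines a mixture of exponentials with mean $\gamma([0,\infty))$. Every mixture of exponentials with finite mean arises in this way.
\end{lem}

Restore the branch index and put $m_{kj}=\ip h{\varphi_{kj}}^2$, so that $\sum_jm_{kj}=M_k$. Let $\Lambda$ have Laplace transform $1/(1+\psi(s))$, where
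\[
\psi(s)=\frac sc\Bigl(1+\sum_{k,j}\frac{m_{kj}}{1+s\theta_{kj}}\Bigr).
\]
By Lemma~\ref{lem:ME}, both $\Lambda$ and $W$ are mixtures of exponentials. The next proposition is a spectral form of the regeneration at $0$ used in~\cite{ZBvL}. It also accounts for unsuccessful visits to the target branch.

\begin{prop}\label{prop:repr}
$T\ed S_1+S_2+\Lambda$, with independent summands.
\end{prop}

\begin{proof}
The process visits $0$ before $A$. By the strong Markov property, it suffices to find the Laplace transform $v(s)$ of the hitting time of $A$ from $0$. Let $u(z)=\E_z[e^{-s\sigma};X(\sigma)=0]$. Conditioning on the first excursion gives
\[
\Bigl(s+\sum_i\nu_i\Bigr)v(s)=c\,\E e^{-sS_2}+v(s)\sum_i\nu_iu(\{i\}).
\]
On $I_k$ we have $u=(s+\D_k)^{-1}\D_kh$, so $h-u=s(s+\D_k)^{-1}h$. On $A$ we have $h=u=0$. Thus
\[
\sum_i\nu_i\bigl(1-u(\{i\})\bigr)=c+\sum_k\ip{\D_kh}{s(s+\D_k)^{-1}h}=c+\sum_{k,j}\frac{s\,m_{kj}}{1+s\theta_{kj}} .
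\]
Hence $v(s)=\E e^{-sS_2}/(1+\psi(s))$.
\end{proof}

Since $\E\Lambda=\psi'(0)=(1+\sum_kM_k)/c$, Proposition~\ref{prop:mean} follows.

\subsection{The returning excursions}

Say that two nonnegative variables are \emph{close} if their tail functions satisfy both inequalities in~\eqref{eq:main}, with some universal constant. We first compare $\Lambda$ with $W$, treating all excursions at once. Put
\[
\Phi=\frac1{1+\psi},\qquad\Phi_*=\frac1{1+\psi_*},\qquad H(s)=\frac{\Phi_*(s)-\Phi(s)}s .
\]
The following estimate is proved in Appendix~\ref{ap1}.

\begin{lem}\label{lem:BV}
$\displaystyle\int_\R|H'(\ii y)|\,dy\le\kappa t_0$.
\end{lem}

We combine it with two facts from Fourier analysis. Let $u\in L^1(\R)$ vanish on $(-\infty,0)$, and suppose that $\hat u(y)=\int e^{-\ii yt}u(t)\,dt$ is integrable. Then
\begin{equation}\label{eq:hardy}
\|u\|_\infty\le\frac1{2\pi}\|\hat u\|_1,\qquad\int_0^\infty\frac{|u(t)|}t\,dt\le\kappa\|\hat u\|_1 .
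\end{equation}
The first follows from Fourier inversion. The second is Hardy's inequality for the half-plane~\cite[Ch.~11]{Duren}.

\begin{prop}\label{prop:middle}
The independent sum $S_1^*+S_2^*+\Lambda$ is close to $T^*$.
\end{prop}

\begin{proof}
The Laplace transform of $S_1^*+S_2^*$ is $J(s)=\prod_{i=1}^2\bigl(1-p_i+p_i/(1+s\tau_{k_i})\bigr)$. It satisfies $|J(\ii y)|\le1$ and $\int_\R|J'(\ii y)|\,dy\le2\pi$. Since $H(\ii y)\to0$ as $|y|\to\infty$, Lemma~\ref{lem:BV} gives $|H(\ii y)|\le\kappa t_0$. Hence $\int_\R|(JH)'(\ii y)|\,dy\le\kappa t_0$.

The function $\Delta(t)=\PP(S_1^*+S_2^*+\Lambda>t)-\PP(T^*>t)$ is right-continuous, decays exponentially, and has Laplace transform $JH$. Apply~\eqref{eq:hardy} to $u(t)=t\Delta(t)$, for which $\hat u(y)=-(JH)'(\ii y)$.
\end{proof}

\subsection{Completion of the proof}

All sums in this subsection have independent terms. Call a variable $U\ge0$ \emph{spread} if $\PP(t<U\le t+t_0)\le\kappa t_0/t$ for all $t>0$.

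A sum $U$ of at most three mixtures of exponentials is spread. Indeed, for $r>1$ the density of $rY$ is at least $1/r$ times that of $Y$. So the laws of $rU$ and $U$ are within total variation distance $3(r-1)$, and
\[
\PP(t<U\le rt)=\PP(rU>rt)-\PP(U>rt)\le3(r-1).
\]

Next, if $U$ is spread, then $S_i+U$ is close to $S_i^*+U$. To see this, note that by Proposition~\ref{prop:ends} their tails at $t$ differ by at most $\E[\eta(t-U);U\le t]$. The integral of this bound over $t$ is $\int\eta\le\kappa t_0$. For $t\ge4t_0$, the bound is at most
\[
\eta(t/2)+\sum_{0\le n\le t/(2t_0)}\eta(nt_0)\,\PP\bigl(t-(n+1)t_0<U\le t-nt_0\bigr)\le\frac{\kappa t_0}t .
\]
Here we used $\eta(t/2)\le(2/t)\int\eta$, $\sum_n\eta(nt_0)\le1+t_0^{-1}\int\eta$, and $t-(n+1)t_0\ge t/4$. For $t<4t_0$ the pointwise estimate is trivial.

We apply this three times. First, $S_2+\Lambda$ is close to $S_2^*+\Lambda$. The latter is spread, and hence so is the former. Second, it follows that $T\ed S_1+S_2+\Lambda$ is close to $S_1^*+S_2+\Lambda$. Third, since $S_1^*+\Lambda$ is spread, $S_1^*+S_2+\Lambda$ is close to $S_1^*+S_2^*+\Lambda$. Proposition~\ref{prop:middle} and the triangle inequality now give~\eqref{eq:main}. Under the quantile coupling, $\E|T-T^*|$ equals the integral in~\eqref{eq:main}. This proves Theorem~\ref{thm:main}.\qed

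\section{The partite model}\label{sec6}

\subsection{Explicit parameters}\label{sec61}

Consider a component $k\ne k_2$ with $L$ users and rate $f$, so that $Z=(1+f)^L$. We use the identity $\pi(0)\E_z\sigma=\int_0^\infty(P_t(0,0)-P_t(z,0))\,dt$ from~\cite[Ch.~2]{AF}. With $y=e^{-(1+f)t}$ we have $ZP_t(z,0)=(1-y)^{|z|}(1+fy)^{L-|z|}$. So $\E_z\sigma$ increases with $|z|$, and
\[
\tau=\frac1{1+f}\int_0^1\frac{(1+fy)^L-(1-y)^L}y\,dy=\sum_{j=1}^L\frac{(1+f)^{j-1}}j,
\]
as stated in~\eqref{eq:explicit}. The value of $\E_z\sigma$ for $|z|=1$ is
\[
\underline\tau=\frac{Z-1}{Lf}=\frac1L\sum_{j=1}^L(1+f)^{j-1}.
\]
In a deep branch the initial state is immaterial. The proof is in Appendix~\ref{ap2}.

\begin{lem}\label{lem:deep}
Along any sequence of such components with $\tau/t_0\to\infty$, we have $\underline\tau\sim\tau$.
\end{lem}

In the target component, the number of active users is a birth-and-death process with weights $w_l=\binom Llf^l$ and conductance $lw_l$ between levels $l-1$ and $l$. Thus
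\[
\frac1c=\sum_{l=1}^{l_2}\frac1{lw_l},\qquad h(l)=c\sum_{j=l+1}^{l_2}\frac1{jw_j}.
\]
Starting from a level $0<l<l_2$, the mean time spent at $l$ before $\sigma$ is $w_lh(l)(1-h(l))/c$. From any other level it is no larger. Summing over $l$ gives $\tau_{k_2}\le e_2$. With Lemmas~\ref{lem:spec}(a) and~\ref{lem:target}(b), we obtain
\begin{equation}\label{eq:e2}
\tau_{k_2}\le e_2\le\tau_{k_2}+4t_0,
\end{equation}
so that $S_2^*=\tau_{k_2}Y_2$.

Let $\bar e$ be the mean time for the isolated target process to reach $A$ from $0$. The computation in Proposition~\ref{prop:repr}, applied to this component alone, gives $\bar e=e_2+(1+M_{k_2})/c=Za/c$. For $l_2\ge2$, Lemma~\ref{lem:target}(a) gives $\sum wh^2-Za^2=\sum w(h-a)^2\le4t_0c$. Hence
\begin{equation}\label{eq:split}
\frac{1+M_{k_2}}c=a\bar e+O(t_0),\qquad e_2=(1-a)\bar e+O(t_0).
\end{equation}
In~\eqref{eq:e2} and~\eqref{eq:split}, $t_0$ may be replaced by its value for the target component alone.

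\subsection{Proof of Theorem~\ref{thm:limits}}

(a) We have $\tau_{k_1}-e_1=o(\E T)$. This is clear along subsequences on which $\tau_{k_1}/t_0$ is bounded. Along those on which this ratio tends to infinity, it follows from Lemma~\ref{lem:deep} and $e_1\le\E T$. Proposition~\ref{prop:mean} and~\eqref{eq:e2} now give the asymptotics of $\E T$. The two ratios and the total masses in~\eqref{eq:params} are bounded, so convergent subsequences exist.

Replacing $B_1$ by $1$ changes $T^*$ by $\tau_{k_1}-e_1$ in $L^1$. By Theorem~\ref{thm:main}, $T$ is therefore within Wasserstein distance $o(\E T)$ of $\tau_{k_1}Y_1+\tau_{k_2}Y_2+W$. For $s>0$, the number $\psi_*(s/\E T)$ is the integral of $u\mapsto s/(1+su)$ against the measure in~\eqref{eq:params}. This function is continuous on $[0,\infty]$ and vanishes at $\infty$. Hence $W/\E T\cd W_\gamma$.

(b) In (a) we have $\alpha_1+\alpha_2+\gamma([0,\infty])=1$. By Lemma~\ref{lem:ME}, every limit has the stated form. Conversely, each stated law corresponds to such a triple $(\alpha_1,\alpha_2,\gamma)$, with any missing mass placed at $\infty$. The law depends continuously on the triple. By a diagonal argument, it suffices to treat
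\[
\alpha_1,\alpha_2>0,\qquad\gamma=\sum_{r=1}^Rg_r\delta_{u_r},\qquad u_r\in(0,\infty),\qquad\alpha_1+\alpha_2+\sum_rg_r=1 .
\]

In the $n$-th network, give the target component $L=l_2=n^2$ users and rate $f=n$. Since $lw_l\ge Lf^l$, with equality for $l=1$, we have $n^3/2\le c\le n^3$ for $n\ge2$. Exchanging the roles of active and inactive users in~\eqref{eq:explicit} gives
\[
\bar e=\frac1n\sum_{j=1}^{n^2}\frac{(1+1/n)^{j-1}}j=e^{n+o(n)}.
\]
Thus $a=c\bar e/(1+n)^{n^2}\to0$. By~\eqref{eq:e2} and~\eqref{eq:split}, $\tau_{k_2}\sim e_2\sim\bar e$ and $(1+M_{k_2})/c=o(\bar e)$. Put $\omega=\bar e/\alpha_2$.

For fixed $u>0$, a component of \emph{type $u$} has $n$ users and the rate $f$ for which its depth~\eqref{eq:explicit} equals $u\omega$. Such a rate exists for large $n$ by continuity. Since $(1+f)^{n-1}/n\le u\omega\le n(1+f)^{n-1}$, it tends to $e-1$. By Lemma~\ref{lem:deep}, the mass of such a component is
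\[
M(u)=nf\underline\tau\sim(e-1)nu\omega=o(c\omega).
\]
Let the initial component be of type $\alpha_1$, with $l_1=n$. For each $r$, add $\lfloor g_rc\omega/M(u_r)\rfloor$ components of type $u_r$. Their total mass is $(g_r+o(1))c\omega$. Proposition~\ref{prop:mean} gives $\E T\sim\omega$, and~\eqref{eq:params} holds with the prescribed limits. Finally $N=O(n^3)$, so $\E T/\log N\to\infty$ and part (a) applies.\qed

\subsection{Examples and sharpness}

The second exponential term already appears in the simplest growing network. Take $K=2$, $L_1=L_2=l_1=l_2=L\to\infty$ and $f_1=f_2=1$. By symmetry, $a=1/2$ and $\bar e=\tau_{k_1}\sim2^L/L$. Then~\eqref{eq:split} gives $\E T\sim2^{L+2}/L$, $\alpha_1=1/4$, $\alpha_2=1/8$ and $\gamma=\frac12\delta_{1/4}+\frac18\delta_{1/8}$. The limit of $T/\E T$ has Laplace transform $1/(1+s+s^2/8)$. For fixed $L$ and a common rate tending to infinity, the limit is exponential instead.

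The hypothesis of Theorem~\ref{thm:limits}(a) cannot be weakened to $\E T\to\infty$. Start with a fully active component of $L$ users with rate $L^{-2}$, and let the only other component be a single user with rate one. Then $\E T\sim\log L$. Also $T$ is at least the maximum of $L$ independent unit exponentials. So $T/\E T\to1$ in probability, and this constant limit is not in the class of part (b).

Finally, neither bound in Theorem~\ref{thm:main} can be improved in order.

\begin{prop}\label{prop:sharp}
Consider the partite model with $K=2$. Let the initial component have $L\ge2$ users, all active, with rate $f$ and depth $\tau\ge4\log(4L)/(1+f)$. Let the target component be a single user with a sufficiently large rate. Then, for a universal constant $\kappa$,
\[
\PP(T^*>t)-\PP(T>t)\ge\frac{t_0}{\kappa t},\qquad 2\tau\le t\le3\tau .
\]
\end{prop}

\begin{proof}
For a large target rate, $t_0=\log(4L)/(1+f)$. As this rate tends to infinity, $\E\Lambda=\E W\to0$. The distribution functions of $T$ and $T^*$ then converge uniformly to those of $S_1$ and $\tau Y$, so it suffices to compare these two.

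By the passage time theorem for birth-and-death processes~\cite{Keilson}, $S_1\ed\sum_{j=1}^L\vartheta_jY_j$ with independent terms. Here $1/\vartheta_1<\dots<1/\vartheta_L$ are the eigenvalues of minus the generator of the number of active users, killed at $0$. They interlace the eigenvalues $j(1+f)$, $0\le j\le L$, of the process without killing. Thus $1/j\le(1+f)\vartheta_j\le1/(j-1)$ for $j\ge2$, and
\[
\delta:=\tau-\vartheta_1=\sum_{j\ge2}\vartheta_j\in[t_0/5,\,t_0].
\]
In particular $\vartheta_j\le\vartheta_1/3$ for $j\ge2$. Conditioning on $Y_2,\dots,Y_L$ gives, for $t\ge2\tau$,
\[
\PP(S_1>t)\le e^{-t/\vartheta_1}\prod_{j\ge2}\Bigl(1-\frac{\vartheta_j}{\vartheta_1}\Bigr)^{-1}
\le\exp\Bigl(-\frac t{\vartheta_1}+\frac{3\delta}{2\vartheta_1}\Bigr)
\le\exp\Bigl(-\frac t\tau-\frac\delta{2\tau}\Bigr).
\]
For $2\tau\le t\le3\tau$, the two tails therefore differ by at least $e^{-3}(1-e^{-t_0/(10\tau)})\ge t_0/(\kappa t)$.
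\end{proof}

\section{Conclusions}\label{sec7}

In a dense network, the law of the transition time is determined, up to an error of the order of the largest mixing time of one component, by a mass and a depth for each component and by the three numbers $c$, $e_1$ and $e_2$. This holds whether the transition is slow because of high rates, large components or many components. In growing complete partite networks, a wide range of depths can produce any mixture of exponentials of mean at most one in the limit, so that starvation periods may have polynomial tails.

The result has two limitations. It gives no information on time scales below $t_0$, which can be large when a component has bottlenecks of its own. Its proof also needs every transition between components to pass through the empty state. We do not know whether a comparable uniform bound holds when some edges between components are missing.

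\begin{thebibliography}{99}

\bibitem{AB} D.J.~Aldous and M.~Brown. Inequalities for rare events in time-reversible Markov chains I. In \emph{Stochastic Inequalities}, IMS Lecture Notes Monogr. Ser.~22, 1--16, 1992.

\bibitem{AF} D.J.~Aldous and J.A.~Fill. \emph{Reversible Markov Chains and Random Walks on Graphs}. Monograph, 2002.

\bibitem{BL} J.~Beltr\'an and C.~Landim. Metastability of reversible finite state Markov processes. \emph{Stochastic Process. Appl.} 121, 2011. arXiv:1009.4090.

\bibitem{BHNS} S.C.~Borst, F.~den Hollander, F.R.~Nardi and M.~Sfragara. Transition time asymptotics of queue-based activation protocols in random-access networks. \emph{Stochastic Process. Appl.} 130, 2020. arXiv:1807.05851.

\bibitem{BdH} A.~Bovier and F.~den Hollander. \emph{Metastability: A Potential-Theoretic Approach}. Springer, 2015.

\bibitem{CLV} Z.~Chen, K.~Liu and E.~Vigoda. Optimal mixing of Glauber dynamics: entropy factorization via high-dimensional expansion. In \emph{Proc. 53rd ACM STOC}, 2021.

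\bibitem{Duren} P.L.~Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.

\bibitem{FMNS} R.~Fernandez, F.~Manzo, F.R.~Nardi and E.~Scoppola. Asymptotically exponential hitting times and metastability: a pathwise approach without reversibility. \emph{Electron. J. Probab.} 20, 2015. arXiv:1406.2637.

\bibitem{HNT} F.~den Hollander, F.R.~Nardi and S.~Taati. Metastability of hard-core dynamics on bipartite graphs. \emph{Electron. J. Probab.} 23, 2018. arXiv:1710.10232.

\bibitem{Keilson} J.~Keilson. \emph{Markov Chain Models: Rarity and Exponentiality}. Springer, 1979.

\bibitem{LX} C.~Landim and T.~Xu. Metastability of finite state Markov chains: a recursive procedure to identify slow variables for model reduction. \emph{ALEA} 13, 2016. arXiv:1512.06597.

\bibitem{MSV} P.~Metzner, C.~Sch\"utte and E.~Vanden-Eijnden. Transition path theory for Markov jump processes. \emph{Multiscale Model. Simul.} 7, 2009.

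\bibitem{NZB} F.R.~Nardi, A.~Zocca and S.C.~Borst. Hitting time asymptotics for hard-core interactions on grids. \emph{J. Stat. Phys.} 162, 2016. arXiv:1503.06757.

\bibitem{SSV} R.L.~Schilling, R.~Song and Z.~Vondra\v cek. \emph{Bernstein Functions: Theory and Applications}. 2nd edition, De Gruyter, 2012.

\bibitem{ZBvL} A.~Zocca, S.C.~Borst and J.S.H.~van Leeuwaarden. Slow transitions, slow mixing, and starvation in dense random-access networks. arXiv:1403.3325, 2014.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:BV}}\label{ap1}

\emph{Step 1: the cost of replacing $\theta_{kj}$ by $\tau_k$.} Lemma~\ref{lem:spec}(a), used for $j=1$, and Lemma~\ref{lem:spec}(b), used for $j\ge2$, give
\begin{equation}\label{eq:A1}
0\le\frac{(\tau_k-\theta_{kj})\theta_{kj}}{\tau_k}\le\min\{\tau_k-\theta_{kj},\,\theta_{kj}\}\le8t_0 .
\end{equation}
We claim that also
\begin{equation}\label{eq:A2}
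q_k:=\sum_jm_{kj}(\tau_k-\theta_{kj})\le32\,t_0\bigl(M_k+c\,\tau_k\mathbf 1_{\{k=k_2\}}\bigr).
\end{equation}
Drop the index $k$, and consider the quadratic form $q(g)=\tau\ip gg-\ip g{\D^{-1}g}$. It satisfies $0\le q(g)\le\tau\ip gg$, and $q_k=q(h)$. Since $Z\ge\ip11$, Lemma~\ref{lem:spec}(a) gives
\[
q(1)=\tau\ip11-Z\,\E_\pi\sigma\le\min\{\tau,8t_0\}\ip11 .
\]
For $k\ne k_2$ we have $h=1$, and~\eqref{eq:A2} follows. For $k=k_2$, write $h=a+\varepsilon$ on $I$. Lemma~\ref{lem:target}(a) gives $\ip\varepsilon\varepsilon\le4t_0c$, and $a^2\ip11\le2M+2\ip\varepsilon\varepsilon$. Hence
\[
q(h)\le2a^2q(1)+2q(\varepsilon)\le32t_0M+6\tau\ip\varepsilon\varepsilon\le32t_0M+24t_0c\tau .
\]

\emph{Step 2: passing from the imaginary to the real axis.} For $y>0$ and $u\ge0$,
\[
|1+\ii yu|\ge\max\Bigl\{1,\frac{1+yu}{\sqrt2}\Bigr\},\qquad
(\mathrm{Re}+\mathrm{Im})\,\frac{\ii y}{1+\ii yu}=\frac{y(1+yu)}{1+y^2u^2}\ge\frac y{1+yu}.
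\]
The function $\psi$ is a positive combination of functions $s/(1+su)$. Therefore $|1+\psi(\ii y)|\ge(1+\psi(y))/\sqrt2$, $|\psi'(\ii y)|\le2\psi'(y)$ and $y\psi'(y)\le\psi(y)$. It follows that
\begin{equation}\label{eq:A3}
|\Phi(\ii y)|\le\sqrt2\,\Phi(y),\qquad|\Phi'(\ii y)|\le4|\Phi'(y)|=4\psi'(y)\Phi(y)^2\le\frac1y .
\end{equation}
The same bounds hold for $\Phi_*$ and $\psi_*$.

\emph{Step 3: the difference of the exponents.} We have $H=\Gamma\Phi\Phi_*$, where
\[
\Gamma(s)=\frac{\psi(s)-\psi_*(s)}s=\frac1c\sum_{k,j}m_{kj}(\tau_k-\theta_{kj})\,\frac s{1+s\tau_k}\cdot\frac1{1+s\theta_{kj}} .
\]
By~\eqref{eq:A2},
\begin{equation}\label{eq:A4}
\max\{\Gamma(y),|\Gamma(\ii y)|\}\le\frac{\sqrt2}c\sum_k\frac{q_k\,y}{1+y\tau_k}\le\kappa t_0\bigl(1+\psi_*(y)\bigr).
\end{equation}
Now differentiate $\Gamma$ by the product rule. The terms in which $s/(1+s\tau_k)$ is differentiated are bounded using~\eqref{eq:A2}. For the other terms we use $|\ii y/(1+\ii y\tau_k)|\le1/\tau_k$ and~\eqref{eq:A1}. With $\chi(y)=\tau_{k_2}/(1+y\tau_{k_2})^2$, this gives
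\begin{equation}\label{eq:A5}
|\Gamma'(\ii y)|\le\frac2c\sum_k\frac{q_k}{(1+y\tau_k)^2}+\frac{16t_0}c\sum_{k,j}\frac{m_{kj}}{(1+y\theta_{kj})^2}
\le\kappa t_0\bigl(\psi_*'(y)+\chi(y)+\psi'(y)\bigr).
\end{equation}

\emph{Step 4: integration.} For $0<y\le1/t_0$, inequality~\eqref{eq:A4} gives $\psi_*(y)\le\psi(y)=\psi_*(y)+y\Gamma(y)\le\kappa(1+\psi_*(y))$. Thus $\Phi(y)\le\Phi_*(y)\le\kappa\Phi(y)$ on this range. Combining this with~\eqref{eq:A3}--\eqref{eq:A5}, we obtain
\[
|H'(\ii y)|\le\kappa t_0\bigl(|\Phi'(y)|+|\Phi_*'(y)|+\chi(y)\bigr),\qquad0<y\le1/t_0 .
\]
Each of the three functions in parentheses has integral at most one over $(0,\infty)$. For $y>1/t_0$ we differentiate $H=(\Phi_*-\Phi)/s$ directly. Using~\eqref{eq:A3} and $|\Phi(\ii y)|,|\Phi_*(\ii y)|\le1$, we get $|H'(\ii y)|\le4/y^2$, whose integral over this range is $4t_0$. Negative $y$ are covered by complex conjugation.\qed

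\section{Proof of Lemma~\ref{lem:deep}}\label{ap2}

The sequence $((1+f)^j-1)/j$ increases with $j$, and $\sum_{j\le L}1/j\le\log(4L)$. So for every integer $0\le m\le L$,
\[
\sum_{j=1}^m\frac{(1+f)^{j-1}}j\le t_0+\frac{(1+f)^m}{1+f}.
\]
Taking $m=L$ gives $\tau\le t_0(1+Z)$, so $Z\to\infty$. Now fix $\varepsilon\in(0,1)$ and take $m=\lfloor(1-\varepsilon)L\rfloor$. The terms of $\tau$ with $j>m$ sum to at most $\underline\tau/(1-\varepsilon)$. Hence
\[
\underline\tau\le\tau\le t_0+\frac{Z^{1-\varepsilon}}{1+f}+\frac{\underline\tau}{1-\varepsilon}.
\]
Since $\log Z\ge Lf/(1+f)$, we have $\underline\tau\ge(Z-1)/((1+f)\log Z)$. The middle term is therefore $o(\underline\tau)$. Also $t_0=o(\tau)$ by assumption. As $\varepsilon$ is arbitrary, $\underline\tau\sim\tau$.\qed

\end{document}
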